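# The Severity of the Admission Control Paradox in Multiclass Queueing Networks, with and without Differentiated Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiclass queueing network can be unstable at one arrival rate and stable at a higher one. We determine how far apart the two rates can be. Consider $J$ single-server stations with Poisson arrivals and exponential service, under preemptive static priorities or FIFO. The ratio of the two rates is less than $J$, and for every $J\ge2$ it can be arbitrarily close to $J$. This bound is approached by priority networks in which all mean service times are equal, and by FIFO networks with class-dependent means and random feedback. More generally, with the station workloads fixed and the number of classes free, stability and transience can be prescribed on any two disjoint compact sets of arrival rates at which every station is underloaded and the total load exceeds one.

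## 1 Introduction

Admission control rests on the expectation that a system which copes with some amount of traffic will also cope with less. Ye (2007) showed that this expectation can fail in multiclass queueing networks with priorities. His examples have three and four stations. For the one with a single input, he reports a stable arrival rate that is $1.37$ times an unstable one.

Several related anomalies are known. Faster service can destabilize a FIFO network (Bramson 1994b) or a three-station priority network (Dumas 1997), and a lower injection rate can destabilize adaptive packet routing (Feige 1999). Fluid stability under all work-conserving disciplines is monotone in the service times for two stations with deterministic routes (Dai and Vande Vate 2000), but not for three (Dai, Hasenbein and Vande Vate 1999). For the Braess paradox, Roughgarden (2006) went beyond examples and found the largest possible effect in a network with a given number of nodes.

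We ask the corresponding question for Ye's paradox. *If a network with $J$ stations is stable, by what factor can its arrival rate be reduced so that it becomes unstable? And does the answer depend on the service being differentiated?*

For Markovian networks we show that the supremum of such factors is exactly $J$, under priorities and under FIFO alike. In fact, between the two elementary load bounds, the verdicts "stable" and "transient" can be assigned at will to two disjoint compact sets of rates. To our knowledge, these are the first examples of the admission paradox with two stations, and the first for FIFO multiclass networks. They contradict a monotonicity theorem stated by Leahu and Mandjes (2016), so we also give a direct three-job counterexample to that theorem.

The next section presents the model, the results and the networks. Section 3 introduces the fluid models and gives the proofs. Section 4 concludes.

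## 2 Counter-examples and Main Results

An open multiclass network has $J$ single-server stations, $K$ job classes and unlimited buffers. Class $k$ is served at station $\sigma(k)$, with exponential service times of mean $m_k>0$. External arrivals are Poisson, routing is Markovian, and all these primitives are independent. In a *re-entrant line*, all jobs follow one deterministic route.

We consider two work-conserving disciplines. Under *FIFO*, a station serves jobs in the order in which they joined its queue. Under *priority*, the classes have distinct ranks $\pi(k)\in\{1,\dots,K\}$, and each station preemptively serves its nonempty class of smallest rank.

The network is an irreducible Markov chain on the states accessible from the empty state. It is *stable* if this chain is positive recurrent. Let $\rho_j$ be the traffic intensity of station $j$. It is well known that stability requires $\rho_j<1$ for all $j$ (see Bramson 2008). This leads to an elementary limit on the paradox.

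**Theorem 2.1.** *If a FIFO or priority network with $J$ stations is stable with arrival rate vector $\alpha$, then it is stable with every arrival rate vector $\alpha'\le\alpha/J$.*

From now on there is a single arrival stream, of rate $\alpha$. Then $\rho_j=\alpha w_j$, where $w_j$ is the expected total service that a job requires at station $j$. Put
$$I=\Big(\frac1{w_1+\dots+w_J},\ \frac1{\max_j w_j}\Big).$$
The network is stable when $\alpha$ is below the left endpoint of $I$ (see the proof of Theorem 2.1), and unstable from the right endpoint on. Our main result concerns the rates in between.

**Theorem 2.2.** *Let $J\ge2$, let $w_1,\dots,w_J>0$, and let $S$ and $U$ be disjoint compact subsets of $I$. Each of the following families contains a $J$-station network, with $\rho_j=\alpha w_j$ for all $j$, that is stable for every $\alpha\in S$ and transient for every $\alpha\in U$.*

*(1) Re-entrant lines under priority. If the $w_j$ are rational, all classes can be given the same mean service time.*

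*(2) FIFO networks with a single arrival stream, where class-dependent means and random routing are allowed.*

Define the *severity* of a network as the supremum of $\alpha'/\alpha$ over pairs $\alpha<\alpha'$ such that the network is stable at $\alpha'$ but not at $\alpha$. If there is no such pair, the severity is $1$.

**Corollary 2.3.** *For every $J\ge2$, the supremum of the severity over $J$-station networks is exactly $J$. This holds for priority networks, for priority re-entrant lines with equal mean service times, and for FIFO networks.*

The upper bound is Theorem 2.1. For the lower bound, take all $w_j=1$, $U=\{(1+\delta)/J\}$ and $S=\{1-\delta\}$, and let $\delta\downarrow0$.

For example, there is a two-station FIFO network with $\rho_1=\rho_2=\alpha$ that is transient for all $\alpha\in[0.501,0.998]$ and stable at $\alpha=0.999$. The construction below gives it 14 classes. With more classes, two stations can alternate between stability and transience any prescribed finite number of times.

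A FIFO network whose mean service times depend only on the station is stable whenever all $\rho_j<1$ (Kelly 1975), so its severity is $1$. Thus priorities alone, or unequal service times alone, already give the worst possible paradox, while FIFO with equal means gives none.

**The basic line.** We may assume that $S$ and $U$ are nonempty and that $w_1=\max_jw_j$. Choose rational numbers $v_j\in(0,w_j)$ and $\theta\in(0,w_1/4)$ such that, with $M=v_1+\dots+v_J$,
$$v_j<v_1\ \ (j\ge2),\qquad v_1+\theta<w_1,\qquad \alpha M>1\ \ (\alpha\in U).$$
This is possible by taking each $v_j$ close to $w_j$. The function $s(\alpha)=1-\theta\alpha$ is strictly decreasing, with values in $[3/4,1]$ on $I$.

Cover $U$ by open intervals $(l_i,u_i)$, $1\le i\le n$, with rational endpoints and with disjoint closures contained in $I\setminus S$. Number them from right to left, so that $u_{i+1}<l_i$. No endpoint lies in $S\cup U$. Hence there is $\lambda<1$ such that, for every $\alpha\in S\cup U$ and every endpoint $x$,
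$$s(x)\le\lambda s(\alpha)\ \text{ if }x>\alpha,\qquad s(\alpha)\le\lambda s(x)\ \text{ if }x<\alpha.\tag{1}$$

Each job visits the following $4J+4n+2$ classes in order:
$$p,\ \ e_1,\dots,e_J,\ \ g,\ y,\ \ h_1,z_1,\dots,h_{J-1},z_{J-1},h_J,\ \ a_1,b_1,c_1,d_1,\dots,a_n,b_n,c_n,d_n,\ \ f_1,\dots,f_J.$$
For a small rational $\varepsilon>0$, the stations and means are as follows.

| class | station | mean |
|---|---|---|
| $p$ | $1$ | $\theta$ |
| $e_j,\ z_j$ | $j$ | $\varepsilon^{2n+1}$ |
| $g$ | $1$ | $\varepsilon^{2n+1}$ |
| $y$ | $J$ | $\varepsilon^{2n+2}$ |
| $h_j$ | $j$ | $v_j$ |
| $a_i$ | $J$ | $\varepsilon^{2i-1}$ |
| $b_i$ | $1$ | $s(l_i)\,\varepsilon^{2i-1}$ |
| $c_i$ | $1$ | $s(u_i)\,\varepsilon^{2i}$ |
| $d_i$ | $J$ | $\varepsilon^{2i}$ |

Class $f_j$ is served at station $j$. Its mean brings the sum of the means at that station up to $w_j$, and is positive for small $\varepsilon$. The priorities, from highest to lowest, are

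- station $1$: $\ p,\ b_1,c_1,\dots,b_n,c_n,\ h_1,\ z_1,\ g,\ e_1,\ f_1$;
- station $j$, for $1<j<J$: $\ h_j,\ z_j,\ e_j,\ f_j$;
- station $J$: $\ d_n,\dots,d_1,\ y,\ h_J,\ a_1,\dots,a_n,\ e_J,\ f_J$.

We call the $h_j$ *heavy* classes and the $e_j$ *gates*. Every class other than $p$, the $h_j$ and the $f_j$ is *light*, and has mean at most $\varepsilon$.

The intuition is as follows. A large batch moves through $h_1,\dots,h_J$ as a convoy, because $z_j$ holds it until $h_j$ is empty. New jobs trail behind it in the gates. Only one station does heavy work at a time, so the $J$ servers have the capacity of one. This is the blocking mechanism of Kumar and Seidman (1990), Lu and Kumar (1991) and Rybko and Stolyar (1992).

The waiting jobs form a new convoy only if $y$ is blocked while $g$ is served. Otherwise the first jobs to reach $h_1$ interrupt $g$, and the backlog is released smoothly.

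The old convoy decides between these cases on its way out. Class $p$ leaves station 1 the capacity $s(\alpha)$. As a result, the convoy piles up in $b_i$ only if $\alpha>l_i$. Once released from $c_i$, it piles up in $d_i$, and so blocks $y$, only if also $\alpha<u_i$. The four classes $a_i,b_i,c_i,d_i$ therefore test whether $\alpha\in(l_i,u_i)$. The use of a top-priority class to turn an arrival rate into a service capacity comes from Ye (2007); compare the push starts of Dai and Vande Vate (2000).

**Two versions of the line.** Theorem 2.2 uses the following modifications. Neither changes the stations or the $w_j$.

*The staged version.* Replace class $k$ by a block of $r_k\ge1$ successive classes at the same station, each with mean $m_k/r_k$. The blocks keep their priority order, and within a block later stages have higher priority. Taking all $r_k=1$ gives the basic line. If the $w_j$ are rational, so are the $m_k$, and the $r_k$ can be chosen to make all means equal.

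*The FIFO version.* Fix $\eta\in(0,1)$ and use FIFO everywhere. Give class $k$ the mean $\eta^{\pi(k)}m_k$. After each service, the job proceeds along the route with probability $\eta^{\pi(k)}$. Otherwise it rejoins the end of the same queue, in the same class. Holding jobs back by many quick visits is an idea of Bramson (1994a), and class-dependent service quanta go back to Kleinrock (1967).

**Remark.** Theorem 1 of Leahu and Mandjes (2016) asserts, for disciplines that include FIFO, that inserting a job into the initial state makes the total number of jobs at each later time stochastically no smaller. Their Theorem 2 deduces that stability is monotone in the arrival rate, which Theorem 2.2 contradicts.

The first assertion already fails for three jobs and no arrivals. Job A needs a service of mean $\varepsilon^2$ at station 1, and then one of mean $\varepsilon^{-2}$ at station 3. Job B needs services of mean $\varepsilon$ at stations 2 and 3. With probability tending to one as $\varepsilon\to0$, A reaches station 3 first and both jobs are present at time $1/\varepsilon$. Now insert, ahead of A, a job that needs only one service, of mean $1$, at station 1. With probability tending to one, B now reaches station 3 first, and only A is present at time $1/\varepsilon$.

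## 3 Fluid Network Models and Proofs of the Theorems

We use the fluid approach of Rybko and Stolyar (1992) and Dai (1995). An unstable fluid model need not imply an unstable network (Bramson 1999). For transience we therefore control all fluid solutions that start in a cone; see Meyn (1995) and Gamarnik and Hasenbein (2005) for related arguments.

### 3.1 Fluid Models for Priority and FIFO

In this subsection, number the classes $1,\dots,K$ along the route. Write $Q_k(t)$ for the fluid level of class $k$, $T_k(t)$ for the service time it has received, and $|q|=\sum_kq_k$. Both fluid models require
$$Q_k(t)=Q_k(0)+T_{k-1}(t)/m_{k-1}-T_k(t)/m_k\ge0,\tag{2}$$
where $T_0(t)/m_0$ means $\alpha t$. They also require that $T_k(0)=0$, and that $T_k(t)$ and $t-\sum_{\sigma(k)=j}T_k(t)$ be nondecreasing for all $k$ and $j$. Solutions are Lipschitz, and statements about derivatives are meant almost everywhere.

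Let $H_k=\{\ell:\sigma(\ell)=\sigma(k),\ \pi(\ell)\le\pi(k)\}$. The *priority fluid model* adds the condition
$$\sum_{\ell\in H_k}\dot T_\ell(t)=1\quad\text{whenever }Q_k(t)>0.\tag{3}$$
The *FIFO fluid model* (compare Bramson 1996) adds instead, for $\sigma(k)=j$,
$$T_k(t+W_j(t))-T_k(t)=\eta^{\pi(k)}m_kQ_k(t),\qquad W_j(t)=\sum_{\sigma(\ell)=j}\eta^{\pi(\ell)}m_\ell Q_\ell(t).\tag{4}$$

We call a fluid model *contracting on $S$* if there is $\tau>0$ such that, for every $\alpha\in S$, every solution with $|Q(0)|=1$ has $|Q(\tau)|<1/2$.

Let $\mathcal C$ be a relatively open cone in $\mathbb R^K_+$. We call the model *expanding on $U$ with cone $\mathcal C$* if there is $\tau>0$ with the following property. For every $\alpha\in U$ and every solution with $Q(0)\in\overline{\mathcal C}$ and $|Q(0)|=1$, there is $t\le\tau$ such that
$$Q(t)\in\mathcal C,\qquad |Q(t)|>2,\qquad Q\ne0\text{ on }[0,t].$$

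In both definitions, the conclusion survives sufficiently small uniform perturbations of the path.

**Lemma 3.1.** *Consider the staged version with the priority fluid model, or the FIFO version with the FIFO fluid model.*

*(1) If the model is contracting on $S$, the network is stable for $\alpha\in S$.*

*(2) If the model is expanding on $U$ with a cone that contains the population vectors of arbitrarily large accessible states, the network is transient for $\alpha\in U$.*

**Proof.** Fix $\alpha$, and let $X_k(t)$ be the number of jobs in class, or block, $k$. Generate service completions by Poisson processes run in cumulative service time. In the staged version, use one process of rate $r_k/m_k$ for block $k$. At most one job of a block is beyond its first stage, so the number of departures from the block differs by at most one from the number of completions divided by $r_k$. In the FIFO version, use a process of rate $1/m_k$ for services after which the job proceeds, and one of rate $(\eta^{-\pi(k)}-1)/m_k$ for the others.

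Start with $N$ jobs. Let $G_N$ be the event that these processes and the arrival process stay within $N^{4/5}$ of their means on $[0,N^{11/10}]$. Kolmogorov's inequality gives $P(G_N^c)=O(N^{-1/2})$.

Take any sequence of initial states with $N\to\infty$, and any outcomes in $G_N$. By the Arzelà–Ascoli theorem, $X(Nt)/N$ and the scaled service times converge locally uniformly along a subsequence. The limit satisfies (2) and the monotonicity conditions. In the staged version it satisfies (3), because the station serves only the blocks in $H_k$ while $X_k>0$.

In the FIFO version, a station serves each job present at time $Nt$ once before it does anything else. On $G_N$, the class $k$ jobs among them take time $\eta^{\pi(k)}m_kX_k(Nt)+o(N)$. This gives (4).

Thus every such limit is a fluid solution. Since the conclusions in the two definitions survive perturbation, there is $N_0$ such that, for $N\ge N_0$, the scaled path itself satisfies the relevant conclusion on $G_N$. In case (2) this applies to initial states in the cone.

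In case (1), the Cauchy–Schwarz inequality bounds the contribution of $G_N^c$ to $E|X(N\tau)|$ by $o(N)$. After increasing $N_0$, we have $E|X(N\tau)|\le3N/4$. Sample the chain at times $t_0=0$, $t_{r+1}=t_r+\tau|X(t_r)|$, stopping when $|X(t_r)|<N_0$. Then $|X(t_r)|+t_r/(4\tau)$ is a nonnegative supermartingale. So the finite set $\{|X|<N_0\}$ is reached in finite mean time from every state, which implies positive recurrence.

In case (2), start from an accessible state in the cone with $N$ jobs. With probability $1-O(N^{-1/2})$, the chain reaches a state in the cone with more than $2N$ jobs before it empties. By the strong Markov property, the probability that one of the successive doublings fails is $\sum_{r\ge0}O((2^rN)^{-1/2})$. This is less than one for large $N$, so with positive probability the network never empties. Q.E.D.

**Lemma 3.2.** *If the priority fluid model is contracting on $S$ and expanding on $U$ with cone $\mathcal C$, then so is the FIFO fluid model for all sufficiently small $\eta$.*

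**Proof.** Keep the same values of $\tau$, and suppose that one of the properties fails along a sequence $\eta\to0$. The offending solutions $(Q^\eta,T^\eta)$ are uniformly Lipschitz, and $S$ and $U$ are compact. Pass to a subsequence along which the solutions and their arrival rates converge. It suffices to show that the limit $(Q,T)$ satisfies (3). The limit then has the required property, and hence so do the solutions close to it, a contradiction.

Suppose $Q_k>0$ on $[t',t'']$. On this interval $Q_k^\eta$ is eventually bounded away from zero, and $|Q^\eta|$ is bounded. With $j=\sigma(k)$, cover the interval by consecutive rounds $[t,t+W^\eta_j(t)]$, starting from $t'$. For fixed $\eta$ their lengths are bounded below, and each length is $O(\eta)$.

By (4), station $j$ is busy throughout each round. A class $\ell$ at this station with $\pi(\ell)>\pi(k)$ receives at most the fraction
$$\frac{\eta^{\pi(\ell)}m_\ell Q^\eta_\ell(t)}{\eta^{\pi(k)}m_kQ^\eta_k(t)}=O(\eta)$$
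of the round. In the limit, the classes in $H_k$ therefore receive all of $[t',t'']$. Q.E.D.

### 3.2 Proofs of the Theorems

**Proof of Theorem 2.1.** The traffic intensities are linear in the arrival rates, with nonnegative coefficients. Stability at $\alpha$ gives $\rho_j(\alpha)<1$ for all $j$, so $\sum_j\rho_j(\alpha')<1$. This is a standard sufficient condition. Indeed, the expected total remaining service of all jobs present has drift $\sum_j\rho_j(\alpha')$ minus the number of busy stations, so Foster's criterion applies. Q.E.D.

For Theorem 2.2 we study the priority fluid model of the basic line. Write $s=s(\alpha)$, and let $F_k=\dot T_k/m_k$ be the flow out of class $k$. We use three facts repeatedly.

- A class is *blocked* if a class of higher priority at its station is nonempty. A blocked class has no outflow.
- An empty class has equal inflow and outflow.
- If a nonnegative Lipschitz function has derivative at most $-c\le0$ wherever it is positive, it stays at zero once it gets there. If $c>0$, it gets there within its initial value divided by $c$.

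**Lemma 3.3.** *For all sufficiently small $\varepsilon$, the priority fluid model is contracting on $S$.*

**Proof.** Let $\alpha\in S$ and $|Q(0)|=1$. There is $i_0\in\{0,\dots,n\}$ such that $\alpha<l_i$ for $i\le i_0$ and $\alpha>u_i$ for $i>i_0$. We show that successive groups of classes empty and stay empty. Each step begins when the previous one ends. For fixed $\varepsilon$, its duration is bounded uniformly in $\alpha$ and in the solution.

*Step 1: every test fails.* Class $p$ empties because $\theta\alpha\le1/4$. It then leaves capacity $s$ at station 1.

The classes $b_i,c_i$ with $i\le i_0$ come next in priority. Their workload is
$$\sum_{i\le i_0}\big[(m_{b_i}+m_{c_i})Q_{b_i}+m_{c_i}Q_{c_i}\big].$$
When it is positive, (1) shows that its derivative is
$$\sum_{i\le i_0}\big(s(l_i)+\varepsilon s(u_i)\big)\dot T_{a_i}-s\ \le\ \lambda s+\varepsilon-s<0.\tag{5}$$
So these classes empty.

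The classes $d_i$ with $i>i_0$ have top priority at station $J$. Work reaches them at rate $\sum_{i>i_0}\dot T_{c_i}/s(u_i)$, which is at most $\lambda$ by (1). They too empty, and afterwards use at most the fraction $\lambda$ of that station.

*Step 2: class $y$ empties.* Consider $m_yQ_y+\sum_{i\le i_0}m_{d_i}Q_{d_i}$. When it is positive, all the $a_i$ are blocked, so by Step 1 the $d_i$ with $i\le i_0$ have no inflow. Work reaches $y$ at rate $\varepsilon\dot T_g\le\varepsilon$. The derivative is therefore at most $\varepsilon-(1-\lambda)<0$.

*Step 3: classes $h_1$ and $z_1$ empty.* When $Q_{h_1}+Q_{z_1}>0$, class $g$ is blocked, so no fluid passes $y$ and the sum cannot increase. Meanwhile station 1 works at rate $s$ on classes after $y$. The fluid already in those classes needs a bounded amount of work. So the sum reaches zero in bounded time and stays there.

From now on $g,y,h_1,z_1$ have a common flow $\varphi(t)\le1/v_1$.

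*Step 4: the classes from $h_2$ to $d_n$ empty.* Number them $1,\dots,\nu$ along the route. Fix $\beta\in(0,1/2)$ with $v_j/v_1<(1-\beta)^2$ for all $j\ge2$, and let $L=\sum_{k=1}^{\nu}\beta^kQ_k$. If classes $1,\dots,k-1$ are empty, then (2) gives
$$\dot L\le\beta^k\varphi-(1-\beta)\sum_{\ell=k}^{\nu}\beta^\ell F_\ell.\tag{6}$$
If some numbered light class has $\dot T_\ell\ge\beta/(2\nu)$, then $F_\ell\ge\beta/(2\nu\varepsilon)$. In that case (6) with $k=1$ gives $\dot L\le-1$ for small $\varepsilon$.

Otherwise, the numbered light classes and $y$ together use less than $\beta$ of any station. Suppose $L>0$, and let $k$ be the first nonempty numbered class. We claim that $k$ is heavy. If it were light and at station 1, then $H_k$ would use less than $1/4+\beta<1$. If it were light and at station $j\ge2$, then $h_j$ would precede it and have flow $\varphi$, so $H_k$ would use less than $v_j/v_1+\beta<1$. Both cases contradict (3).

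Hence $k=h_j$ for some $j\ge2$, and $F_k\ge(1-\beta)/v_j$. By (6),
$$\dot L\le\beta^k\big(1/v_1-(1-\beta)^2/v_j\big)<0.$$

*Step 5: the remaining classes empty.* Suppose that $e_1$ and $g$ are empty and that $e_j$, with $j\ge2$, is the last nonempty gate. Then all classes from $e_j$ to $d_n$ have flow $\varphi$. So $H_{e_j}$ uses at most $(v_j+K\varepsilon)/v_1<1$ of station $j$, contrary to (3).

Thus, whenever a gate or $g$ is nonempty, so is $e_1$ or $g$, and station 1 works at full rate on classes other than $f_1$. The total work that the fluid present still needs in those classes then decreases at rate at least $1-\alpha w_1>0$. So the gates and $g$ empty.

Finally, $f_1,\dots,f_J$ empty in turn. Once all earlier classes are empty, $m_{f_j}Q_{f_j}$ decreases at rate $1-\alpha w_j$ while it is positive. Q.E.D.

**Lemma 3.4.** *For all sufficiently small $\varepsilon$, the priority fluid model is expanding on $U$, with a cone that contains the unit vector of class $h_J$.*

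**Proof.** Let $V(q)$ be the total service that the fluid $q$ still needs in heavy classes. Then
$$V(Q(t))=V(Q(0))+\alpha Mt-\sum_jT_{h_j}(t).\tag{7}$$
Let $D(q)$ be the amount of fluid in $p$ and in the classes strictly between $e_J$ and $h_J$.

Choose $\kappa>0$ with $\alpha M\ge1+2\kappa$ on $U$, and put $\gamma=1/(2JM)$. Then choose $\delta>0$ and $\Lambda$ with
$$2(\theta+M)\delta<\gamma v_J,\qquad M\delta<\kappa\gamma v_J,\qquad \Lambda>\max\{1/v_J,\ 1/(\kappa w_1)\}.$$
None of these constants depends on $\varepsilon$. The cone
$$\mathcal C=\{q\ge0:\ q_{h_J}>\gamma V(q),\ \ D(q)<\delta V(q),\ \ |q|<\Lambda V(q)\}$$
is relatively open and contains the unit vector of $h_J$.

Let $\alpha\in U\cap(l_i,u_i)$, $Q(0)\in\overline{\mathcal C}$ and $V(Q(0))=1$. We shall find a uniformly bounded time $t^*\ge\gamma v_J$ such that
$$Q(t^*)\in\mathcal C,\qquad V(Q(t^*))\ge1+\kappa t^*,\qquad Q\neq0\text{ on }[0,t^*].\tag{8}$$
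The fluid model is invariant under time shifts and scaling, and $V(q)/M\le|q|\le\Lambda V(q)$ on $\overline{\mathcal C}$. So a fixed number of applications of (8) proves the lemma.

Constants in $O(\cdot)$ below do not depend on $\varepsilon$, $\alpha$ or the solution. We use throughout the bound $T_k(t)\le m_k(\Lambda+\alpha t)$. In particular, the light classes receive only $O(\varepsilon)$ service over any bounded period.

*Step 1: the convoy leaves $h_J$.* Let $t_1$ be the first time at which $h_J$ is empty. Before $t_1$, the classes $e_J$ and $a_1,\dots,a_n$ are blocked. Station $J$ serves only light classes and $h_J$, and the latter needs at most one unit of service. Hence $\gamma v_J\le t_1=O(1)$. The other heavy classes receive at most $M\delta$ service on $[0,t_1]$.

Let $R$ be the set of all classes except $e_J$, $h_J$, the $a_k$ and the $f_j$. At every station, the classes of $R$ head the priority list. Consider the service that the fluid in $R$ needs before it next enters a class outside $R$. Initially it is at most $(\theta+M)\delta+O(\varepsilon)$. Before $t_1$, only external arrivals add to it, at rate $\alpha\theta+O(\varepsilon)\le1/2$. While it is positive, some station works on $R$ at full rate. By the choice of $\delta$, it vanishes before $t_1$.

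At time $t_1$, therefore, only $e_J$, the $a_k$ and the $f_j$ can be nonempty, and
$$Q_{a_1}(t_1)\ge\gamma,\qquad Q_{e_J}(t_1)\ge\alpha t_1\ge\gamma v_J/M.$$
Class $p$ stays empty from now on. The $f_j$ do not affect the other classes, and we do not track them.

*Step 2: the convoy passes the first $i-1$ tests.* For $k<i$ we have $\alpha<l_k$, so $b_k$ and $c_k$ stay empty by the calculation (5). So does $d_k$, since when nonempty it blocks $a_k$ and has no inflow.

Let $t_2\ge t_1$ be the first time at which $a_1,\dots,a_{i-1}$ are all empty. On $[t_1,t_2)$ the classes $e_J$ and $a_i,\dots,a_n$ are blocked, and station $J$ is fully occupied with light classes. Hence $t_2-t_1=O(\varepsilon)$. At time $t_2$, all $b_k,c_k,d_k$ are empty, as are all classes strictly between $e_J$ and $a_i$. Moreover, $B:=Q_{a_i}(t_2)\ge\gamma$.

*Step 3: the waiting fluid moves to $g$.* Put $x=\varepsilon^{2i-1}$, and let $t'$ be the first time after $t_2$ at which $a_i$ is empty. Until then $e_J$ and the $a_k$ with $k>i$ are blocked, so station $J$ is shared by $a_i$ and $d_i$ only.

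By (1), the flow out of $b_i$ is at most $s/m_{b_i}\le\lambda/x$. Between $t_2$ and $t\le t'$, class $d_i$ therefore receives at most $\varepsilon(t-t_2)$ service. So $a_i$ releases at least $(1-\varepsilon)(t-t_2)/x$ fluid. Since $1-\varepsilon>\lambda$, class $b_i$ is nonempty on $(t_2,t']$. It blocks $c_i$, so $d_i$ in fact receives nothing, and $t'=t_2+xB$.

Let $t_3$ be the next time at which $b_i$ is empty. On $(t_2,t_3)$ the classes $c_i$, $g$ and $e_1$ are blocked. Class $b_i$ must process the amount $B$, so $t_3\ge t_2+xB/\lambda$. Also $t_3-t_2=O(\varepsilon)$, since $b_i$ is served at rate $s$.

The interval $(t',t_3)$ has length at least $(1/\lambda-1)\gamma\varepsilon^{2i-1}$. On it, only the $a_k$ with $k>i$ can take service away from the gates $e_2,\dots,e_J$. These classes and gates receive $O(\varepsilon^{2i+1})$ service in all. So the gates $e_2,\dots,e_J$ are simultaneously empty at some time in the interval. They remain empty until $t_3$, because $e_1$ is blocked. Thus
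$$Q_{c_i}(t_3)=B,\qquad E:=Q_g(t_3)\ge\gamma v_J/M.$$

*Step 4: a new convoy forms.* From $t_3$, class $c_i$ blocks $g$ and is served at rate $s$. By (1), its outflow is at least $1/(\lambda\varepsilon x)$, so it empties at a time $t''\le t_3+\lambda\varepsilon xB$. The flow out of $d_i$ is at most $1/(\varepsilon x)$. So $d_i$ becomes nonempty at once, and first empties at a time $t_4\ge t_3+\varepsilon xB$. As station $J$ serves only light classes meanwhile, $t_4-t_3=O(\varepsilon)$. On $(t_3,t_4)$ both $y$ and $e_J$ are blocked.

The interval $(t'',t_4)$ has length at least $(1-\lambda)\gamma\varepsilon^{2i}$. While $g$ is nonempty in this interval, station 1 works at rate $s$ on $g$ and on the $b_k,c_k$ with $k>i$. These classes receive $O(\varepsilon^{2i+1})$ service in all, so $g$ empties before $t_4$.

Consequently $Q_y(t_4)=E$. The other classes before $a_1$ contain only fluid that arrived after $t_1$, which amounts to $O(\varepsilon)$. No heavy class is served on $[t_1,t_4]$.

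*Step 5: the new convoy travels to $h_J$.* Let $\tau_1$ be the first time after $t_4$ at which $y$ is empty. For $j<J$, let $\tau_{j+1}$ be the first time after $\tau_j$ at which $h_j$ and $z_j$ are both empty. Let $Z_j$ be the total fluid in the classes after $e_j$, up to and including $h_J$. We claim that, for $1\le j\le J$,
$$Q_{h_j}(\tau_j)\ge E-O(\varepsilon),\qquad Z_j(\tau_j)\le E+O(\varepsilon),\qquad \tau_j-t_4\le\tfrac43E\sum_{k<j}v_k+O(\varepsilon).\tag{9}$$

Station $J$ serves only light classes while $y$ is nonempty. So $\tau_1-t_4=O(\varepsilon)$, and in that time $h_1$ releases only $O(\varepsilon)$ fluid. This proves (9) for $j=1$.

Assume (9) for some $j<J$. On $[\tau_j,\tau_{j+1})$ the gate $e_j$ is blocked, so no fluid enters the classes counted by $Z_j$. Station $j$ works at rate at least $3/4$ on $h_j$ and light classes. Hence $\tau_{j+1}-\tau_j\le\frac43v_jE+O(\varepsilon)$.

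Let $\tau'$ be the first time after $\tau_j$ at which $h_j$ is empty. Until then $z_j$ is blocked, so $Q_{z_j}(\tau')\ge E-O(\varepsilon)$. Only $O(\varepsilon)$ further fluid can reach $h_j$ before $\tau_{j+1}$, which gives $\tau_{j+1}-\tau'=O(\varepsilon)$. In this short interval, $h_{j+1}$ receives at least $E-O(\varepsilon)$ fluid and releases $O(\varepsilon)$. Since $Z_{j+1}\le Z_j$, we obtain (9) for $j+1$.

On $[\tau_j,\tau']$, the heavy classes other than $h_j$ can process only the $O(\varepsilon)$ part of $Z_j$ that was outside $h_j$ at time $\tau_j$. They therefore receive $O(\varepsilon)$ service on $[\tau_j,\tau_{j+1}]$.

*Step 6: verification of (8).* Put $t^*=\tau_J$. The preceding steps give
$$\sum_jT_{h_j}(t)\le t+M\delta+O(\varepsilon)\qquad(t\le t^*).$$
By (7), $V(Q(t))\ge1+2\kappa t-M\delta-O(\varepsilon)$. This is positive on $[0,t^*]$. Since $t^*\ge\gamma v_J$, it is at least $1+\kappa t^*$ at $t^*$.

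It remains to check the three inequalities defining $\mathcal C$. First, $\alpha<1/w_1<\Lambda\kappa$, so
$$|Q(t^*)|\le\Lambda+\alpha t^*<\Lambda V(Q(t^*)).$$
Second, (9) gives $D(Q(t^*))=O(\varepsilon)<\delta V(Q(t^*))$.

Third, the classes before $a_1$ hold at most $E+\alpha(t^*-t_4)+O(\varepsilon)$ fluid. Using (9) and $\alpha M<J$, we get
$$\gamma V(Q(t^*))\le\frac{1+4J/3}{2J}\,E+O(\varepsilon)\le\frac{11}{12}E+O(\varepsilon)<Q_{h_J}(t^*).$$
The last inequality holds because $E\ge\gamma v_J/M$. Q.E.D.

**Proof of Theorem 2.2.** Fix a rational $\varepsilon$ small enough for Lemmas 3.3 and 3.4, and then $\eta$ small enough for Lemma 3.2.

In both versions, the state with $N$ jobs at the start of $h_J$ and no others is accessible. Let $N$ jobs arrive, and let all of them finish each class or block before any service is completed in the next. In the FIFO version, let no job repeat a class. These transitions have positive rates: up to $h_J$, the only consecutive classes that share a station are $(p,e_1)$ and $(h_j,z_j)$, and in each pair the earlier class is served first.

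These states lie in $\mathcal C$. Lemma 3.1 now gives statement (1) for the staged version and statement (2) for the FIFO version. Q.E.D.

## 4 Discussion and Concluding Remark

We have shown that the worst-case severity of the admission paradox in Markovian networks equals the number of stations, under either priorities or FIFO. For the detection of the paradox, Theorem 2.2 has a negative consequence. Suppose that only the station workloads are known, and that the network has been found stable at finitely many arrival rates in $I$. Then nothing follows about its stability at any other rate in $I$, even with two FIFO stations. A search for a single stability threshold, such as that of Leahu, Mandjes and Oprescu (2017), therefore needs a separate proof of monotonicity for the network at hand.

Our networks are worst cases. The FIFO version uses widely separated mean service times, and the version with equal means uses a very long route. The theorem also makes no claim about rates in $I$ outside $S\cup U$. It would be useful to know the largest severity when the number of classes is bounded, or, under FIFO, when the ratio between the mean service times at each station is bounded.

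## References

Bramson, M. (1994a). Instability of FIFO queueing networks. *Ann. Appl. Probab.* 4, 414–431.

Bramson, M. (1994b). Instability of FIFO queueing networks with quick service times. *Ann. Appl. Probab.* 4, 693–718.

Bramson, M. (1996). Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems* 22, 5–45.

Bramson, M. (1999). A stable queueing network with unstable fluid model. *Ann. Appl. Probab.* 9, 818–853.

Bramson, M. (2008). *Stability of Queueing Networks.* Lecture Notes in Mathematics 1950, Springer.

Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5, 49–77.

Dai, J. G., Hasenbein, J. J. and Vande Vate, J. H. (1999). Stability of a three-station fluid network. *Queueing Systems* 33, 293–325.

Dai, J. G. and Vande Vate, J. H. (2000). The stability of two-station multitype fluid networks. *Oper. Res.* 48, 721–744.

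Dumas, V. (1997). A multiclass network with non-linear, non-convex, non-monotonic stability conditions. *Queueing Systems* 25, 1–43.

Feige, U. (1999). Nonmonotonic phenomena in packet routing. *Proc. 31st ACM Symposium on Theory of Computing.*

Gamarnik, D. and Hasenbein, J. J. (2005). Instability in stochastic and fluid queueing networks. *Ann. Appl. Probab.* 15, 1652–1690.

Kelly, F. P. (1975). Networks of queues with customers of different types. *J. Appl. Probab.* 12, 542–554.

Kleinrock, L. (1967). Time-shared systems: a theoretical treatment. *J. ACM* 14, 242–261.

Kumar, P. R. and Seidman, T. I. (1990). Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Trans. Automat. Control* 35, 289–298.

Leahu, H. and Mandjes, M. (2016). Stochastic monotonicity of Markovian multi-class queueing networks. arXiv:1609.01488.

Leahu, H., Mandjes, M. and Oprescu, A.-M. (2017). A numerical approach to stability of multiclass queueing networks. *IEEE Trans. Automat. Control* 62; arXiv:1606.07294.

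Lu, S. H. and Kumar, P. R. (1991). Distributed scheduling based on due dates and buffer priorities. *IEEE Trans. Automat. Control* 36, 1406–1416.

Meyn, S. P. (1995). Transience of multiclass queueing networks via fluid limit models. *Ann. Appl. Probab.* 5, 946–957.

Roughgarden, T. (2006). On the severity of Braess's paradox: designing networks for selfish users is hard. *J. Comput. System Sci.* 72, 922–953.

Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. *Probl. Inf. Transm.* 28, 199–220.

Ye, H.-Q. (2007). A paradox for admission control of multiclass queueing network with differentiated service. *J. Appl. Probab.* 44, 321–331; arXiv:math/0610784.
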